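\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\mathrm i}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Necessary and Sufficient Stepsize Conditions for Tseng's Algorithm with Extrapolation from the Past, Variable Metrics and Error Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:} Tongnoi proved that the inexact variable metric Tseng algorithm with extrapolation from the past converges weakly when its stepsizes $\gamma_n$ stay in a compact subinterval of $(0,1/(\sqrt{10}\mu\beta))$. Here $\beta$ is the Lipschitz constant and $\mu$ bounds the metrics. We work in the larger range $\sup\mu\beta\gamma_n<1$, $\theta_n:=\mu\beta(\gamma_{n-1}+\gamma_n)\le1$, and determine exactly which sequences guarantee convergence. For metrics of finite variation in norm, and so for the usual forward-reflected-backward method, the conditions are $\sum\gamma_n^2=+\infty$ and $\sum(1-\theta_n)=+\infty$. For Tongnoi's full class of metrics exactly one more condition is needed: runs of consecutive small stepsizes must have bounded sums. Its necessity shows that the Br\'ezis--Lions theorem on the proximal point algorithm fails for bounded increasing metrics. A primal-dual algorithm is given as an application.

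\section{Introduction}

Many models in imaging, convex optimization and game theory lead to the inclusion
\begin{equation}\label{incl}
\text{find }\bar x\in\Hc\text{ such that }0\in A\bar x+B\bar x,
\end{equation}
where $\Hc$ is a real Hilbert space, $A:\Hc\to2^\Hc$ is maximally monotone, and $B:\Hc\to\Hc$ is monotone and $\beta$-Lipschitzian. After passing to a product space, it also covers the following primal-dual problem \cite{CP,Tongnoi}.

\medskip\noindent\textbf{Problem 1.} Let $A$ be maximally monotone on $\Hc$, let $C:\Hc\to\Hc$ be monotone and $\nu_0$-Lipschitzian, and let $z\in\Hc$. For $1\le i\le m$, let $B_i$ be maximally monotone on a real Hilbert space $\mathcal G_i$, let $r_i\in\mathcal G_i$, and let $L_i:\Hc\to\mathcal G_i$ be nonzero, bounded and linear. Find $(\bar x,\bar v_1,\dots,\bar v_m)$, assumed to exist, such that
\[
z-\sum_{i=1}^mL_i^*\bar v_i\in A\bar x+C\bar x,\qquad \bar v_i\in B_i(L_i\bar x-r_i)\quad(1\le i\le m).
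\]

Tseng's algorithm \cite{Tseng} solves \eqref{incl} with two evaluations of $B$ per iteration. Reusing the previous evaluation, in the manner of Popov \cite{Popov}, gives the forward-reflected-backward method of Malitsky and Tam \cite{MT}; see \cite{Bohm}. Tongnoi \cite{Tongnoi} added metrics $U_n$ and errors $a_n,b_n,c_n$:
\begin{equation}\label{alg}
(\forall n\in\mathbb N)\quad
\begin{cases}
y_n=x_n-\gamma_nU_n(Bp_{n-1}+a_n),\\
p_n=J_{\gamma_nU_nA}(y_n)+b_n,\\
q_n=p_n-\gamma_nU_n(Bp_n+c_n),\\
x_{n+1}=x_n-y_n+q_n.
\end{cases}
\end{equation}
The operators $U_n$ are self-adjoint and satisfy, for some $\alpha>0$ and some summable $\eta_n\ge0$,
\begin{equation}\label{metric}
\alpha\Id\preccurlyeq U_n\preccurlyeq\mu\Id,\qquad(1+\eta_n)U_{n+1}\succcurlyeq U_n.
\end{equation}
The main result \cite[Theorem 10]{Tongnoi} gives weak convergence for absolutely summable errors when $\liminf\gamma_n>0$ and $\sup\gamma_n<1/(\sqrt{10}\mu\beta)$.

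More is known for $U_n=\Id$ without errors. Malitsky and Tam \cite{MT} allow stepsizes in any compact subinterval of $(0,1/(2\beta))$. Morin, Banert and Giselsson \cite{MBG} allow $\gamma_n\ge\varepsilon$ and $\beta(\gamma_{n-1}+\gamma_n)\le1-\varepsilon$. Recently, Shehu \cite{Shehu} showed that the constant stepsize $1/(2\beta)$ fails when $A=B$ is a scaled rotation of the plane. These convergence theorems all keep a uniform distance from both ends of the stepsize range.

For some simpler iterations, divergent series can replace such margins. Br\'ezis and Lions \cite{BL} proved that the proximal point algorithm converges when $\sum\gamma_n^2=+\infty$. The Krasnosel'ski\u{\i}--Mann iteration converges when $\sum\lambda_n(1-\lambda_n)=+\infty$ \cite{Reich}. Both results rest on a nonincreasing residual, which is not available for \eqref{alg}.

In this paper we remove both margins for \eqref{alg}, with variable metrics and errors, and prove that the resulting conditions are necessary. Section 2 collects the tools. Section 3 states the main theorem and proves sufficiency. Section 4 proves necessity, and Section 5 returns to Problem 1.

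\section{Preliminaries}

We write $J_M=(\Id+M)^{-1}$, $\zer M=M^{-1}(0)$, and $\|x\|_U^2=\ip{Ux}x$ for self-adjoint $U\succcurlyeq0$. Weak convergence is denoted by $\rightharpoonup$. We use three standard facts from \cite{BC}. The sum $A+B$ in \eqref{incl} is maximally monotone. The graph of a maximally monotone operator is sequentially closed in $\Hc^{\rm weak}\times\Hc^{\rm strong}$. Every monotone operator has a maximally monotone extension.

\begin{lemma}[\cite{CV14}]\label{res}
Let $M$ be maximally monotone and let $U$ be bounded and self-adjoint, with $U\succcurlyeq\alpha\Id$ for some $\alpha>0$. Then $J_{UM}$ is single-valued, defined on $\Hc$, and nonexpansive for $\|\cdot\|_{U^{-1}}$.
\end{lemma}

\begin{lemma}[\cite{CV13}]\label{met}
Under \eqref{metric}, $\mu^{-1}\Id\preccurlyeq U_n^{-1}\preccurlyeq\alpha^{-1}\Id$ and $U_{n+1}^{-1}\preccurlyeq(1+\eta_n)U_n^{-1}$. Moreover, $U_n^{-1}$ converges pointwise to a self-adjoint operator $W\succcurlyeq\mu^{-1}\Id$.
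\end{lemma}

\begin{lemma}[{\cite[Lemma 5.31]{BC}}]\label{seq}
Let $E_n,D_n,\zeta_n\ge0$ satisfy $\sum\zeta_n<+\infty$ and $E_{n+1}+D_n\le E_n+\zeta_n(1+E_n)$. Then $(E_n)$ converges and $\sum D_n<+\infty$.
\end{lemma}

\begin{lemma}\label{stab}
Assume \eqref{metric}. Let $M$ be maximally monotone, let $\gamma_n>0$, and let $z_{n+1}=J_{\gamma_nU_nM}z_n$ for $n\ge i$. For every sequence $(x_n)$ and every $j\ge i$,
\[
\|x_j-z_j\|\le\Big(\frac\mu\alpha\prod_n(1+\eta_n)\Big)^{1/2}\Big(\|x_i-z_i\|+\sum_{n=i}^{j-1}\|x_{n+1}-J_{\gamma_nU_nM}x_n\|\Big).
\]
\end{lemma}

\begin{proof}
By Lemmas \ref{res} and \ref{met},
\[
\|x_{n+1}-z_{n+1}\|_{U_{n+1}^{-1}}\le\sqrt{1+\eta_n}\,\big(\|x_n-z_n\|_{U_n^{-1}}+\|x_{n+1}-J_{\gamma_nU_nM}x_n\|_{U_n^{-1}}\big).
\]
Iterate this inequality and compare the norms.
\end{proof}

\section{Exact Stepsize Conditions for the Variable Metric Algorithm with Error Terms}

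Fix $\mu,\beta>0$. \emph{Admissible data} consist of $\Hc,A,B$ as in \eqref{incl} with $\zer(A+B)\ne\emptyset$, metrics satisfying \eqref{metric}, absolutely summable errors, and arbitrary points $x_0,p_{-1}$. These are the hypotheses of \cite[Theorem 10]{Tongnoi} other than those on the stepsizes. We say that \eqref{alg} \emph{converges} if $x_n\rightharpoonup\bar x$ and $p_n\rightharpoonup\bar x$ for some $\bar x\in\zer(A+B)$.

\begin{theorem}\label{main}
Let $(\gamma_n)$ be a positive sequence such that
\begin{equation}\label{range}
\sup_n\mu\beta\gamma_n<1\qquad\text{and}\qquad\theta_n:=\mu\beta(\gamma_{n-1}+\gamma_n)\le1\quad(n\ge1).
\end{equation}
Consider the conditions
\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=3.5em]
\item $\sum_n\gamma_n^2=+\infty$;
\item $\sum_n(1-\theta_n)=+\infty$;
\item there are $\underline\gamma,T>0$ such that $\gamma_i+\dots+\gamma_j\le T$ whenever $\gamma_i,\dots,\gamma_j$ are all smaller than $\underline\gamma$.
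\end{enumerate}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Algorithm \eqref{alg} converges for all admissible data if and only if \textup{(S1)}, \textup{(S2)} and \textup{(S3)} hold.
\item It converges for all admissible data with $\sum\|U_{n+1}-U_n\|<+\infty$ if and only if \textup{(S1)} and \textup{(S2)} hold.
\item If $\limsup\theta_n<1$, then $\sum\|x_n-p_n\|^2<+\infty$ and $\sum\|y_n-q_n\|^2<+\infty$ for all admissible data.
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every sequence in $(0,1/(2\mu\beta)]$ satisfies \eqref{range}, and (S2) then reads $\sum(1-2\mu\beta\gamma_n)=+\infty$. Also, $\liminf\gamma_n>0$ implies (S1) and (S3). So Theorem \ref{main} contains \cite[Theorem 10]{Tongnoi}, with $2$ in place of $\sqrt{10}$.
\item Part (i) allows $\gamma_n=\frac{n+1}{2\mu\beta(n+2)}$, which tends to a value at which the method fails. Part (ii) allows $\gamma_n=1/(2\mu\beta\sqrt{n+1})$. Neither monotonicity of $(\gamma_n)$ nor a bound on $\gamma_{n+1}/\gamma_n$ is required. To our knowledge, (ii) is new even for $U_n=\Id$ without errors.
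\item In finite dimension the extra hypothesis in (ii) is automatic, because the positive semidefinite operators $(1+\eta_n)U_{n+1}-U_n$ have summable traces.
\item According to \cite[Remark 11(iii)]{Tongnoi}, the conditions $\gamma_n<1/(2\mu\beta)$ and $\liminf\gamma_n>0$ suffice in the absence of errors. By Theorem \ref{main} and Proposition \ref{plane}, this is true exactly when (S2) is added.
\item The bound on $\theta_n$ cannot be raised. If $(\gamma_n)$ has period one or two and $\theta_n\equiv\theta>1$, then (ii), applied with $\beta/\theta$ in place of $\beta$, gives a counterexample. We do not classify all sequences outside \eqref{range}.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of \textup{(iii)} and of sufficiency in \textup{(i)} and \textup{(ii)}]
We first derive an energy inequality of the type used in \cite{MT}, keeping its remainder terms. We then show that (S2) forces $p_n-p_{n-1}\to0$. A comparison with proximal point orbits makes the residual vanish, and Opial's argument concludes. Steps 2 and 3 examine intervals on which a sequence climbs from one level to another, a device familiar from gradient methods \cite{BT}.

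Replace $(\gamma_n,U_n,A,B,a_n,c_n)$ by $(\mu\beta\gamma_n,U_n/\mu,A/\beta,B/\beta,a_n/\beta,c_n/\beta)$. The iterates do not change, so we may assume $\mu=\beta=1$. Fix $\tau>0$ with $\gamma_n\le1-2\tau$ for all $n$, and put
\[
\epsilon_n=1-\theta_n,\qquad N_n=\Id-U_n\succcurlyeq0,\qquad\|\cdot\|_n=\|\cdot\|_{U_n^{-1}},\qquad M=A+B.
\]
Then $\|v\|\le\|v\|_n$, $\|U_nv\|_n\le\|v\|$, and
\begin{equation}\label{small}
\gamma_n<\tau\quad\Longrightarrow\quad\epsilon_n>\tau\ \text{ and }\ \epsilon_{n+1}>\tau.
\end{equation}
The letter $K$ denotes constants independent of the iteration indices.

Define $\tilde p_{-1}=p_{-1}$ and $\tilde p_n=J_{\gamma_nU_nA}(x_n-\gamma_nU_nB\tilde p_{n-1})$. By Lemma \ref{res},
\[
\|p_n-\tilde p_n\|\le(1-2\tau)\|p_{n-1}-\tilde p_{n-1}\|+\|a_n\|+\|b_n\|,
\]
so $\sum\|p_n-\tilde p_n\|<+\infty$. Also $y_n-q_n=x_n-x_{n+1}$. It therefore suffices to study $x_n$ and $\tilde p_n$, and from now on we write $p_n$ for $\tilde p_n$. Set
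\[
s_n=p_n-p_{n-1},\quad d_n=Bp_n-Bp_{n-1},\quad g_n=\gamma_n^{-1}U_n^{-1}(x_n-p_n),\quad e_n=s_n+U_{n-1}d_{n-1}.
\]
Then $\|d_n\|\le\|s_n\|$, $w_n:=g_n-Bp_{n-1}\in Ap_n$, and $u_n:=g_n+d_n\in Mp_n$. Moreover,
\begin{equation}\label{clean}
x_{n+1}=\hat x_{n+1}+\xi_n,\qquad\hat x_{n+1}:=p_n-\gamma_nU_nd_n=x_n-\gamma_nU_nu_n,\qquad\sum\|\xi_n\|<+\infty.
\end{equation}
In particular,
\begin{equation}\label{incr}
\|x_n-p_n\|+\|x_{n+1}-x_n\|+\gamma_n\|u_n\|\le K(\|s_n\|+\|s_{n-1}\|+\|\xi_n\|+\|\xi_{n-1}\|).
\end{equation}

\medskip\noindent\emph{Step 1: the energy inequality.}
Let $\bar x\in\zer M$. Expanding $2\gamma_n\ip{u_n}{p_n-\bar x}\ge0$ gives
\[
\|\hat x_{n+1}-\bar x\|_n^2\le\|x_n-\bar x\|_n^2-\|x_n-p_n\|_n^2+\gamma_n^2\|d_n\|_{U_n}^2.
\]
Since $U_n-U_n^2\succcurlyeq\alpha N_n$, we have $\|x_n-p_n\|_n^2\ge\|x_n-p_n\|^2+\alpha\gamma_n^2\|g_n\|_{N_n}^2$. Put
\[
h_n=\gamma_n(1-\gamma_n)\|U_nd_n\|^2,\qquad\lambda_n=\|s_n\|^2-\|d_n\|_{U_n}^2\ge\|d_n\|_{N_n}^2.
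\]
The identity $p_n-\hat x_n=\gamma_{n-1}e_n+(1-\gamma_{n-1})s_n$ and the inequality $U_n^2\preccurlyeq U_n$ give, respectively,
\begin{align*}
\|p_n-\hat x_n\|^2&=\gamma_{n-1}\|e_n\|^2+(1-\gamma_{n-1})\|s_n\|^2-h_{n-1},\\
(1-\gamma_{n-1})\|s_n\|^2-\gamma_n^2\|d_n\|_{U_n}^2&\ge\epsilon_n\|s_n\|^2+\gamma_n\lambda_n+h_n.
\end{align*}
For $n\ge1$ define the nonnegative quantities
\[
E_n=\|x_n-\bar x\|_n^2+h_{n-1},\qquad
D_n=\gamma_{n-1}\|e_n\|^2+\epsilon_n\|s_n\|^2+\gamma_n\lambda_n+\alpha\gamma_n^2\|g_n\|_{N_n}^2.
\]
The preceding relations combine to
\begin{equation}\label{energy}
\|\hat x_{n+1}-\bar x\|_n^2+h_n+D_n\le E_n+\|p_n-\hat x_n\|^2-\|p_n-x_n\|^2.
\end{equation}

We have $\|p_{n-1}-\hat x_n\|^2\le h_{n-1}/(2\tau)$. Since $\bar x=J_{\gamma_nU_nA}(\bar x-\gamma_nU_nB\bar x)$, we also have $\|p_n-\bar x\|\le\|x_n-\bar x\|_n+\|p_{n-1}-\bar x\|$. Hence all points in \eqref{energy} lie within $K(1+\sqrt{E_n})$ of $\bar x$, and
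\[
E_{n+1}+D_n\le E_n+K(\eta_n+\|\xi_{n-1}\|+\|\xi_n\|)(1+E_n).
\]
By Lemma \ref{seq}, $(E_n)$ converges and $\sum D_n<+\infty$. In particular $(x_n)$ and $(p_n)$ are bounded. If $\limsup\theta_n<1$, then $\sum\|s_n\|^2<+\infty$, and \eqref{incr} proves (iii).

\medskip\noindent\emph{Step 2: \textup{(S2)} implies $s_n\to0$.}
Put
\[
\pi_n=\ip{s_{n-1}}{s_n},\qquad\phi_n=\ip{e_n}{s_n},\qquad\chi_n=\ip{e_n}{s_{n-1}},\qquad f_n=s_{n-1}+s_{n+1}.
\]
From $0\preccurlyeq\Id-U_n^2\preccurlyeq2N_n$ we get $0\le\|s_n\|^2-\|U_nd_n\|^2\le2\lambda_n$. As $U_{n-1}d_{n-1}=e_n-s_n$, this yields
\begin{equation}\label{diff}
\big|\,\|s_n\|^2-\|s_{n-1}\|^2-2\phi_n\big|\le\|e_n\|^2+2\lambda_{n-1}.
\end{equation}
Along the indices with $\gamma_{n-1}\ge\tau$, both $e_n$ and $\lambda_{n-1}$ tend to zero. Along the others, $s_{n-1}$ and $s_n$ tend to zero by \eqref{small}. Thus $\|s_n\|^2-\|s_{n-1}\|^2\to0$. Also $\liminf\|s_n\|=0$, by (S2) and $\sum\epsilon_n\|s_n\|^2<+\infty$.

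Suppose that $\limsup\|s_n\|^2>3\delta>0$. Then there are intervals $[i,j]$, with $i\to+\infty$, such that
\begin{equation}\label{up}
\|s_i\|^2\le2\delta,\qquad\|s_j\|^2\ge3\delta,\qquad\|s_n\|^2\ge\delta\quad(i-5\le n\le j+5).
\end{equation}
On the enlarged interval $\epsilon_n\le D_n/\delta$. For large $i$ we therefore have $\gamma_n\ge\tau$ there, by \eqref{small}.

For $i\le n\le j+1$ let $\omega_n=\sum_{|k-n|\le3}(D_k+\|\xi_k\|)$, and write $X\approx Y$ when
\[
|X-Y|\le K\big(\omega_n+\sqrt{\omega_n}\,(\|f_{n-1}\|+\|f_n\|+\|f_{n+1}\|)\big).
\]
In this step $K$ may depend on $\delta$. Note that $\sum_{n=i}^{j+1}\omega_n\to0$ as $i\to+\infty$.

Let $\kappa_k=\gamma_{k-1}/\gamma_k$. For $|k-n|\le1$,
\begin{equation}\label{subs}
U_kd_k=e_{k+1}-s_{k+1},\qquad U_kg_k=-s_k-\kappa_ke_k+O(\omega_n).
\end{equation}
The numbers $\|e_k\|$, $\|e_{k+1}\|$, $\|d_k\|_{N_k}$ and $\|g_k\|_{N_k}$ are $O(\sqrt{\omega_n})$. Since $\|U_kv\|_{N_k}\le\|v\|_{N_k}\le\|v\|$, \eqref{subs} shows that $\|s_k\|_{N_k}$ and $\|s_{k+1}\|_{N_k}$ are $O(\sqrt{\omega_n})$ too. Now use $s_{k-1}=f_k-s_{k+1}$, $s_{k+2}=f_{k+1}-s_k$, and the Cauchy--Schwarz inequality for $N_k$. It follows that, up to $\approx$, we may replace $d_k,g_k$ by $U_kd_k,U_kg_k$ in all the scalar products below. As $w_k-w_{k-1}=g_k-g_{k-1}-d_{k-1}$, this amounts to replacing
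\[
d_k\ \text{ by }\ e_{k+1}-s_{k+1},\qquad w_k-w_{k-1}\ \text{ by }\ s_{k-1}-(1+\kappa_k)e_k+\kappa_{k-1}e_{k-1}.
\]
The definition of $f_n$ and \eqref{diff} give
\begin{gather*}
\ip{e_{n-1}}{s_n}\approx-\chi_{n-1},\qquad\ip{e_n}{s_{n+1}}\approx-\chi_n,\\
\ip{e_{n-1}}{s_{n+1}}\approx-\phi_{n-1},\qquad\ip{e_{n+1}}{s_{n-1}}\approx-\phi_{n+1},\\
\ip{s_{n-1}}{s_{n+1}}+\|s_n\|^2\approx\tfrac12\|f_n\|^2+\phi_n-\phi_{n+1}.
\end{gather*}
Put $P_n=\pi_n-(1+\kappa_n)\phi_n-\kappa_{n-1}\chi_{n-1}$. Substitution yields
\begin{align}
\ip{w_n-w_{n-1}}{p_n-p_{n-1}}&\approx P_n,\label{A1}\\
\ip{w_{n+1}-w_{n-1}}{p_{n+1}-p_{n-1}}&\approx P_n+P_{n+1}+\tfrac12\|f_n\|^2-\kappa_{n-1}\phi_{n-1}-\phi_{n+1}\notag\\
&\qquad+(1+\kappa_n)(\phi_n+\chi_n)-(1+\kappa_{n+1})\chi_{n+1},\label{A2}\\
\ip{Bp_{n-1}-Bp_{n-2}}{p_{n-1}-p_{n-2}}&\approx\chi_n-\pi_n,\label{B1}\\
\ip{Bp_n-Bp_{n-2}}{p_n-p_{n-2}}&\approx\chi_n+\chi_{n+1}-\pi_n-\pi_{n+1}-\tfrac12\|f_n\|^2.\label{B2}
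\end{align}
The four left-hand sides are nonnegative by monotonicity. As $i\to+\infty$, the quantities $\phi_n$ and $\chi_n$ tend to zero uniformly on $[i-1,j+1]$. By \eqref{A1} and \eqref{B1}, $\pi_n$ tends to zero uniformly on $[i,j+1]$.

Multiply \eqref{A1}, \eqref{A2} and \eqref{B2} by the nonnegative weights $2\tau$, $\gamma_{n-1}-\tau$ and $\gamma_{n-1}$, and sum over $i<n\le j$. The coefficient of $\|f_n\|^2$ is $-\tau/2$. Collect the terms in $\pi_n,\chi_n,\phi_n$ by index, which leaves boundary terms of size $o(1)$. The total weight of $P_n$ is $\theta_{n-1}$, so $\pi_n$ cancels. The other two coefficients are
\begin{align*}
\chi_n:\quad&-\kappa_n\theta_n+(1+\kappa_n)(\gamma_{n-1}-\gamma_{n-2})+\theta_{n-1},\\
\phi_n:\quad&(1+\kappa_n)(\gamma_{n-1}-\tau-\theta_{n-1})-(\gamma_{n-2}-\tau)-\kappa_n(\gamma_n-\tau).
\end{align*}
Up to $O(\omega_n)$ we have $\theta_{n-1}=\theta_n=1$, $\gamma_{n-2}=\gamma_n=1-\gamma_{n-1}$ and $1+\kappa_n=1/\gamma_n$. So the first coefficient is $O(\omega_n)$ and the second is $-2+O(\omega_n)$. We obtain
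\[
2\sum_{n=i+1}^j\phi_n+\frac\tau2\sum_{n=i+1}^j\|f_n\|^2\le K\sum_{n=i+1}^j\sqrt{\omega_n}\,(\|f_{n-1}\|+\|f_n\|+\|f_{n+1}\|)+o(1).
\]
The terms containing $f_i$ and $f_{j+1}$ are $o(1)$, since $(f_n)$ is bounded. Young's inequality absorbs the others into the left-hand side, at a cost of $K\sum\omega_n=o(1)$. Hence $2\sum_{n=i+1}^j\phi_n\le o(1)$. By \eqref{diff}, $\|s_j\|^2-\|s_i\|^2\le o(1)$, which contradicts \eqref{up}.

\medskip\noindent\emph{Step 3: the residual vanishes.}
Assume (S1) and (S2). By Step 2, the left-hand side of \eqref{incr} tends to zero. The function $\rho(x)=\|x-J_Mx\|$ is $1$-Lipschitzian, and $\rho(p)\le\|u\|$ whenever $u\in Mp$. Thus
\begin{equation}\label{rho}
\rho(x_n)\le\|u_n\|+o(1),\qquad\gamma_n\|u_n\|\to0.
\end{equation}
Since $p_n=J_{\gamma_nU_nM}(x_n+\gamma_nU_nd_n)$, \eqref{clean} gives $\|x_{n+1}-J_{\gamma_nU_nM}x_n\|\le2\gamma_n\|s_n\|+\|\xi_n\|$. For a given $i$, let $z_i=J_Mx_i$ and $v_i=x_i-z_i\in Mz_i$, and let $z_{n+1}=J_{\gamma_nU_nM}z_n$ for $n\ge i$. By Lemma \ref{stab},
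\begin{equation}\label{comp}
\|x_j-z_j\|\le K(\rho(x_i)+\Sigma_{ij}),\qquad\Sigma_{ij}:=\sum_{n=i}^{j-1}(\gamma_n\|s_n\|+\|\xi_n\|).
\end{equation}

\emph{Suppose that \textup{(S3)} holds.} From $z_i=J_{\gamma_nU_nM}(z_i+\gamma_nU_nv_i)$ we get $\|z_i-J_{\gamma_nU_nM}z_i\|\le\gamma_n\rho(x_i)$. Apply Lemma \ref{stab} to the constant sequence $z_i$ and use \eqref{comp}. This gives
\[
\rho(x_j)\le K\Big(1+\sum_{n=i}^{j-1}\gamma_n\Big)\rho(x_i)+K\Sigma_{ij}.
\]
By (S1) and (S3), infinitely many stepsizes are at least $\underline\gamma$. For large $j$, let $i\le j$ be the last index with $\gamma_i\ge\underline\gamma$. Then $i\to+\infty$ with $j$, and $\sum_{n=i}^{j-1}\gamma_n\le T+1$. Hence $\Sigma_{ij}\to0$, and $\rho(x_i)\to0$ by \eqref{rho}. So $\rho(x_j)\to0$.

\emph{Suppose instead that $\sum\|U_{n+1}-U_n\|<+\infty$.} Put $v_{n+1}=\gamma_n^{-1}U_n^{-1}(z_n-z_{n+1})\in Mz_{n+1}$. As in \cite{BL}, monotonicity gives $\ip{v_{n+1}-v_n}{U_nv_{n+1}}\le0$, so $\|v_{n+1}\|_{U_n}\le\|v_n\|_{U_n}$. Consequently
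\[
\|v_{n+1}\|_{U_{n+1}}^2\le(1+\alpha^{-1}\|U_{n+1}-U_n\|)\|v_n\|_{U_n}^2.
\]
Thus $\rho(z_j)\le\|v_j\|\le K\rho(x_i)$. By \eqref{comp}, there is a constant $K_0$ such that
\begin{equation}\label{quasi}
\rho(x_j)\le K_0(\rho(x_i)+\Sigma_{ij})\qquad(j\ge i).
\end{equation}

For $\delta>0$ let $I_\delta=\{n:\rho(x_n)\ge\delta\}$. By \eqref{rho}, all large $n\in I_\delta$ satisfy $\|u_n\|\ge\delta/2$ and $\gamma_n<\tau$. So $\sum_{n\in I_\delta}\|s_n\|^2<+\infty$ by \eqref{small}. Since $x_n-x_{n-1}\to0$, we have $n-1\in I_{\delta/2}$ for all large $n\in I_\delta$. Now \eqref{incr} gives
\[
\sum_{n\in I_\delta}\gamma_n^2<+\infty,\qquad\text{and therefore}\qquad\sum_{n\in I_\delta}\gamma_n\|s_n\|<+\infty.
\]
By (S1), the complement of $I_\delta$ is infinite. Let $i\le j$ be the last index outside $I_\delta$. Then $\Sigma_{ij}\to0$ as $j\to+\infty$, and \eqref{quasi} yields $\limsup\rho(x_j)\le K_0\delta$. As $\delta$ is arbitrary, $\rho(x_j)\to0$.

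\medskip\noindent\emph{Step 4: weak convergence.}
Since $x_n-J_Mx_n\in M(J_Mx_n)$ tends to zero, every weak sequential cluster point of $(x_n)$ lies in $\zer M$. Let $\bar x,\bar x'$ be two such points. Since $h_n\to0$, Step 1 shows that $\|x_n-\bar x\|_n^2$ and $\|x_n-\bar x'\|_n^2$ converge. Subtracting and using Lemma \ref{met}, we find that $\ip{x_n}{W(\bar x-\bar x')}$ converges. Hence $\|\bar x-\bar x'\|_W=0$. Thus $x_n\rightharpoonup\bar x$, and $p_n\rightharpoonup\bar x$ by \eqref{incr}.
\end{proof}

\section{Necessity of the Stepsize Conditions}

The two propositions of this section complete the proof of Theorem \ref{main}. We keep the normalization $\mu=\beta=1$ and assume \eqref{range}. Neither counterexample uses error terms. The first uses the operators of Shehu \cite{Shehu}, who treated constant stepsizes.

\begin{proposition}\label{plane}
Let $\Hc=\mathbb C\cong\mathbb R^2$, $U_n=\Id$ and $Ax=Bx=\im x$. If \textup{(S1)} or \textup{(S2)} fails, the error-free algorithm does not converge for some $x_0,p_{-1}$.
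\end{proposition}

\begin{proof}
The only solution is $0$. The iteration is $(x_{n+1},p_n)=T_n(x_n,p_{n-1})$, where
\[
T_n(x,p)=\big(p^++\im\gamma_n(p-p^+),\,p^+\big),\qquad p^+=\frac{x-\im\gamma_np}{1+\im\gamma_n}.
\]
The linear maps $T_n$ are invertible and uniformly bounded. For an orbit started at index $k$, Step 1 shows that $E_n$ is nonincreasing for $n>k$ and that $|x_n|^2+|p_{n-1}|^2\le KE_n$. Hence the products $\Phi_{n,k}=T_{n-1}\cdots T_k$ are uniformly bounded.

Suppose that every orbit tends to zero. Then $\Phi_{n,k}=\Phi_{n,0}\Phi_{k,0}^{-1}\to0$ for each $k$. By dominated convergence, every sequence with $\sum\|Z_{n+1}-T_nZ_n\|<+\infty$ tends to zero. We exhibit such a sequence $Z_n=(x_n,p_{n-1})$ with $|p_n|=1$, which is a contradiction.

If (S1) fails, take $x_n=p_{n-1}=\exp(-2\im\sum_{k<n}\gamma_k)$. Then $\|Z_{n+1}-T_nZ_n\|=O(\gamma_n^2)$. If (S2) fails, take $p_n=(-\im)^n$ and $x_n=(1+\im\gamma_n)p_n+\im\gamma_np_{n-1}$. Then $T_nZ_n-Z_{n+1}=((1+\im)(1-\theta_{n+1})p_n,\,0)$.
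\end{proof}

For $B=0$ and zero errors, \eqref{alg} is the variable metric proximal point algorithm. Condition (S3) is already needed in this case.

\begin{proposition}\label{wave}
Suppose that $\sum\gamma_n=+\infty$ and that \textup{(S3)} fails. There are a real Hilbert space, a maximally monotone operator $A$ with $0\in A0$, metrics $\frac18\Id\preccurlyeq U_n\preccurlyeq U_{n+1}\preccurlyeq\Id$, and a point $x_0$, such that the sequence $x_{n+1}=J_{\gamma_nU_nA}x_n$ does not converge weakly.
\end{proposition}

\begin{proof}
The iterates will follow a travelling pulse that returns to the same place infinitely often. The pulse evolves quickly during long runs of small stepsizes and slowly at other times, so that the discretization errors are summable. A monotone operator can slow it down, and the changes of metric speed it up again. Moves (b) and (d) below are modelled on the adiabatic couplers and impedance tapers of wave physics.

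Fix an even function $f\in C_c^\infty(-1,1)$ that is nonnegative, nonincreasing on $[0,+\infty)$, and of $L^2$ norm one. The \emph{pulse of width $\ell$ centred at $c$} is $\ell^{-1/2}f((s-c)/\ell)$. In this proof, $K$ depends only on $f$. Let
\[
\Hc=L^2(0,+\infty)\oplus\bigoplus_{k\ge k_0}L^2(0,l_k),
\]
where $k_0\ge1$ and the lengths $l_k$ are fixed below. We call the first interval the main channel and the others side channels.

We construct right-continuous curves $x(t),u(t)\in\Hc$ and a nonincreasing right-continuous family of operators with $\frac14\Id\preccurlyeq W(t)\preccurlyeq2\Id$. Between locally finitely many break times, $x$ is $C^2$ and $W$ is constant. A dot denotes the right derivative in time. The \emph{defect} is $\Delta=W\dot x+u$. Unless stated otherwise, $u=\partial_sx$ and $W$ acts as the identity.

\medskip\noindent\emph{Step 1: four moves.} Each move is described in its own translated coordinates $t,s$.

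\smallskip\noindent(a) \emph{Free motion.} A pulse of width $\ell$ moves to the right at unit speed. Then $\Delta=0$, $\|\dot x\|\le K/\ell$ and $\|\ddot x\|\le K/\ell^2$. A pulse of width one may also \emph{cross} from the right end of a side channel into the left end of the main channel, as if the two were glued together.

\smallskip\noindent(b) \emph{Switching, with parameter $N\ge4$.} Regard functions on the main channel and on one side channel as a single $\mathbb R^2$-valued function. Put
\[
\sigma(s)=\min\{\max\{s,0\},N\},\quad\kappa=\frac\pi{2N},\quad v=(\cos\kappa\sigma,\sin\kappa\sigma),\quad v^\perp=(-\sin\kappa\sigma,\cos\kappa\sigma).
\]
From the start of the whole construction until the end of this move, $W$ acts on $[0,N]$ as the matrix $\Id+v^\perp\otimes v^\perp$. It is then lowered to $\Id$. For $-1\le t<N+1$ set
\[
x=f(s-t)\,v+g\,v^\perp,\qquad g(t,s)=-\kappa\int_{s-t}^{s+\sigma(s)-t}f.
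\]
Since $(1+\sigma')\dot g+\partial_sg=-\kappa\sigma'f(s-t)$, the defect is $\Delta=-\kappa\sigma'gv$. The functions $g,\dot g,\ddot g$ are bounded by $K/N$ and supported in $[0,N+2]$. Hence $\|\Delta\|\le KN^{-3/2}$. At the end we delete $g$, which is a jump of $x$ of norm at most $KN^{-1/2}$. The move carries a pulse of width one from the main channel to the side channel.

\smallskip\noindent(c) \emph{Braking, with parameter $\Lambda\ge1$.} Let $\psi(s)=s$ for $s<0$ and $\psi(s)=s/\Lambda$ for $s\ge0$. For $-3\le t<3\Lambda$ set
\[
x(t)(s)=\sqrt{\psi'(s)}\,f(\psi(s)-\psi(t)),\qquad u=-\dot x.
\]
This turns a pulse of width one into a pulse of width $\Lambda$, with $\Delta=0$. The variation of $\dot x$ is at most $K$ up to and including $t=0$, and at most $K/\Lambda$ afterwards. Outside the \emph{braking zone} $[-1,\Lambda]$ we still have $u=\partial_sx$.

A change of variables gives $\ip{x(t)}{x(t')}=F(\psi(t)-\psi(t'))$ with $F=f*f$. The function $F$ is even and nonincreasing on $[0,+\infty)$, because $f$ is a mixture of indicators of centred intervals. So $\|x(t)\|=1$, and since $\psi'$ is nonincreasing,
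\begin{equation}\label{brake}
\ip{u(t)-u(t')}{x(t)-x(t')}=(\psi'(t)-\psi'(t'))\,F'(\psi(t)-\psi(t'))\ge0.
\end{equation}

\smallskip\noindent(d) \emph{Halving a width $\ell\ge1$, with parameter $N\ge4$.} First let $\ell=1$. Choose a smooth even function $\nu$ with values in $[\frac12,1]$, equal to $\frac12$ on $[-2,2]$ and to $1$ outside $(-N,N)$, with $|\nu'|\le K/N$. Let $P_e,P_o$ be the projections onto even and odd functions. The pulse moves freely from centre $-3N$ to centre $0$. At that moment, $t=0$, we permanently lower $W$ from $\Id$ to $P_e+\nu^2P_o$. This affects only $L^2(-N,N)$.

Put $S(s)=\int_0^s\nu$ and $G=\nu^{1/2}P_e+\nu^{-1/2}P_o$, and regard $\kappa=\nu'/(2\nu^2)$ as a function of $S$. For $x=G[y(t,S(\cdot))]$, separating even and odd parts gives
\[
G(W\dot x+\partial_sx)=\nu\big(\dot y+\partial_Sy+\kappa(S)\,y(t,-S)\big).
\]
Let $f_1=\sqrt2f(2\,\cdot)$. For $0\le t<S(3N)$ take
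\[
y=f_1(S-t)+g,\qquad g(t,S)=-\int_{S-t}^S\kappa(r)f_1(2r-S+t)\,dr.
\]
Then $x(0)=f$ and $\dot g+\partial_Sg=-\kappa(S)f_1(S+t)$. So $G\Delta=\nu\kappa\,g(t,-S)$. Since $\kappa$ vanishes on the support of $f_1$, the derivatives $\dot g,\ddot g$ are given by the same integral with $f_1',f_1''$ in place of $f_1$. Thus $g,\dot g,\ddot g$ are bounded by $K/N$ and supported in $-N\le s\le3N+1$. At the end we delete $g$. What remains is the pulse of width $\frac12$ centred at $3N$.

For general $\ell$, use $\ell^{-1/2}x(t/\ell)(s/\ell)$ and dilate $W$ accordingly. The move lasts at most $6N\ell$, has $\|\Delta\|\le KN^{-3/2}/\ell$, and ends with a jump of $x$ of norm at most $KN^{-1/2}$. The variation of $\dot x$, including its jumps, is at most $KN/\ell$.

\medskip\noindent\emph{Step 2: the schedule.}
For $k\ge k_0$, the switch into side channel $k+1$ has parameter $4^k$. Place its interval at $[1,4^k+1]$ in that channel. On the main channel, place these intervals in increasing order in $(5,+\infty)$, at mutual distances at least $4$.

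Round $k$ begins at the instant $t=0$ of a braking in side channel $k$, with $\Lambda=2^J$ for an integer $J=J_k>6k$. Round $k_0$ begins at time zero. In round $k$, the halving of width $2^j$ has parameter $N=4^k2^{j/2}$. The round has two parts.
\begin{itemize}
\item The \emph{slow part} consists of the rest of the braking, a free motion of adjustable duration, and the halvings for $j=J,\dots,6k+1$.
\item The \emph{fast part} begins with the halvings for $j=6k,\dots,1$. Side channel $k$ ends two units beyond the resulting centre, which defines $l_k$. The pulse crosses into the main channel and moves freely to the switch into channel $k+1$. It switches, and then brakes up to and including the instant $t=0$.
\end{itemize}
The regions in which $W$ is modified are pairwise disjoint, and the pulse passes an earlier switch only after $W$ has been lowered to $\Id$ there. So the moves are compatible, and $W$ has the announced properties.

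The duration of the fast part, and a bound $V_k\ge1$ on the variation of $\dot x$ over it, depend on none of the integers $J$. Without its adjustable motion, the slow part has a duration $L(J)$ that increases to infinity, and $L(J+1)-L(J)\le K4^k2^{3J/2}$. Every sufficiently large duration can therefore be attained with an adjustable motion lasting at most $K4^k2^{3J/2}$. The variation of $\dot x$ over the slow part is then at most
\[
K\Big(2^{-J}+4^k2^{-J/2}+\sum_{j>6k}4^k2^{-j/2}\Big)\le K2^{-k}.
\]

Let $t_n=\sum_{i<n}\gamma_i$. Since (S3) fails, there are arbitrarily long, and hence arbitrarily late, time intervals covered by stepsizes smaller than $2^{-k}/V_k$. We choose the durations of the slow parts successively so that
\begin{equation}\label{window}
\gamma_n\le2^{-k}/V_k\quad\text{whenever $[t_n,t_{n+1}]$ meets the fast part of round $k$.}
\end{equation}

\medskip\noindent\emph{Step 3: the operator.}
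We claim that $\{(x(t),u(t)):t\ge0\}\cup\{(0,0)\}$ is monotone. Each of its pairs satisfies $\ip ux=0$. So we must show that $\ip u{\tilde x}+\ip{\tilde u}x\le0$ for any two pairs $(x,u)$ and $(\tilde x,\tilde u)$.

Suppose that $x$ is neither a braking state nor a crossing state. Then $x$ is an $H^1$ function whose compact support avoids the braking zones and the ends of the channels. Near this support $\tilde u=\partial_s\tilde x$, and integration by parts gives zero.

Two states of the same braking are covered by \eqref{brake}. A braking state has support disjoint from the states of other brakings and from all crossing states. Two crossing states from the same side channel give zero, by integration along the glued channels. Two crossing states from different side channels overlap only in the main channel, where
\[
\int_0^\infty\partial_s(x\tilde x)\,ds=-(x\tilde x)\big|_{s=0}\le0,
\]
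because $f\ge0$. This proves the claim. Let $A_0$ be a maximally monotone extension, and set $A=4A_0$ and $U_n=\frac14W(t_{n+1})^{-1}$.

\medskip\noindent\emph{Step 4: the iterates.}
We have $x(t_{n+1})=J_{\gamma_nU_nA}(x(t_n)+\zeta_n)$, where
\[
\zeta_n=x(t_{n+1})-x(t_n)-\gamma_n\dot x(t_{n+1})+\gamma_nW(t_{n+1})^{-1}\Delta(t_{n+1}).
\]
Therefore
\[
\|\zeta_n\|\le\sum_{t\in(t_n,t_{n+1}]}\|x(t)-x(t-)\|+4\gamma_n\|\Delta(t_{n+1})\|+\gamma_n\operatorname{Var}\big(\dot x;(t_n,t_{n+1}]\big).
\]
The stepsizes for which $t_{n+1}$ falls in a given move sum to at most its duration plus one. So a switching or halving contributes at most $KN^{-1/2}$ to the first two terms, and round $k$ contributes at most $K2^{-k}$. Its contribution to the last term is also at most $K2^{-k}$: use $\gamma_n\le1$ on the slow part and \eqref{window} on the fast part. Hence $\sum\|\zeta_n\|\le K2^{-k_0}$.

Let $x_0=x(0)$ and $x_{n+1}=J_{\gamma_nU_nA}x_n$. By Lemmas \ref{res} and \ref{stab}, $\sup_n\|x_n-x(t_n)\|\le\frac14$ if $k_0$ is large. Let $f_0$ be the pulse of width one centred at $2$ in the main channel. The curve passes through $f_0$ in every fast part, so \eqref{window} gives $\limsup\ip{x(t_n)}{f_0}\ge1$. Every slow part contains some $t_n$, and there $\ip{x(t_n)}{f_0}=0$. Thus
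\[
\liminf\ip{x_n}{f_0}\le\tfrac14<\tfrac34\le\limsup\ip{x_n}{f_0}.\qedhere
\]
\end{proof}

Proposition \ref{wave} applies in particular to every nonsummable sequence of stepsizes that tends to zero, however slowly.

\section{A Primal-Dual Algorithm for Monotone Inclusions and Convex Optimization}

We now apply Theorem \ref{main} to Problem 1, using the product space formulation of \cite{CP}. On $\Hc\oplus\mathcal G_1\oplus\dots\oplus\mathcal G_m$ define
\begin{align*}
\mathbf A(x,v_1,\dots,v_m)&=(Ax-z)\times(r_1+B_1^{-1}v_1)\times\dots\times(r_m+B_m^{-1}v_m),\\
\mathbf B(x,v_1,\dots,v_m)&=\Big(Cx+\sum_iL_i^*v_i,\,-L_1x,\dots,-L_mx\Big).
\end{align*}
For block diagonal metrics $\mathbf U_n$, algorithm \eqref{alg} applied to $\mathbf A,\mathbf B$ is the splitting scheme of \cite[Corollary 12]{Tongnoi}.

\begin{corollary}\label{pd}
In Problem 1, put $\beta=\nu_0+(\sum_i\|L_i\|^2)^{1/2}$. Let $(\mathbf U_n)$ satisfy \eqref{metric}, let the errors be absolutely summable, and let $(\gamma_n)$ satisfy \eqref{range}, \textup{(S1)} and \textup{(S2)}. Assume also that \textup{(S3)} holds or that $\sum\|\mathbf U_{n+1}-\mathbf U_n\|<+\infty$. Then the sequences $(\mathbf x_n)$ and $(\mathbf p_n)$ generated by \eqref{alg} for $\mathbf A,\mathbf B$ converge weakly to the same solution $(\bar x,\bar v_1,\dots,\bar v_m)$ of Problem 1.
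\end{corollary}

\begin{proof}
The operator $\mathbf A$ is a product of maximally monotone operators, so it is maximally monotone. The operator $\mathbf B$ is the sum of a monotone $\nu_0$-Lipschitzian operator and a skew linear operator of norm at most $(\sum_i\|L_i\|^2)^{1/2}$. The zeros of $\mathbf A+\mathbf B$ are exactly the solutions of Problem 1. Theorem \ref{main} applies.
\end{proof}

\begin{remark}
Let $A=\partial f$, $B_i=\partial g_i$ and $C=\nabla h$, where $f$ and the $g_i$ are proper, lower semicontinuous and convex, and $h$ is convex with a $\nu_0$-Lipschitzian gradient. Adding the subgradient inequalities shows that the limit $\bar x$ minimizes $f(x)+\sum_ig_i(L_ix-r_i)+h(x)-\ip xz$. So the convex optimization algorithm of \cite[Theorem 13]{Tongnoi} also converges under the conditions of Corollary \ref{pd}. In finite-dimensional problems such as image deblurring, the stepsizes need only satisfy \eqref{range}, (S1) and (S2).
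\end{remark}

\end{document}
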